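# The Exact Privacy–Accuracy Trade-off of Dynamic Average Consensus with Gaussian References: Optimality of State Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

State decomposition conceals the references of a dynamic average consensus algorithm without cryptography. We ask how much it can conceal at a given tracking error, and whether another scheme could conceal more. The references are sampled stationary Gaussian signals, each the sum of a common part and an independent private part. The spectra are bounded, and the private spectrum is bounded away from zero. The agents share no secrets, and the eavesdropper knows the common part and records every message. We attach a leak spectrum to each protocol and prove that 1) the mean-square tracking error of every protocol, including nonlinear, randomized and interactive ones, is at least a Wiener-type functional of that spectrum; and 2) state decomposition with a designed split, a local output correction and high gain comes arbitrarily close to this bound on every connected graph. In particular, a protocol that hides a frequency band completely tracks no better than agents that never communicate. For independent Gauss–Markov references, the optimal accuracy is a weighted geometric mean of the leak spectrum. For independent, efficiently samplable references, an efficient protocol that beats the bound against efficient eavesdroppers yields infinitely-often key agreement.

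## 1. Introduction

In dynamic average consensus, networked agents track the mean of their time-varying references [2]. Zhang, Li, Wang, Louati and Chen [1] showed that the standard algorithm exposes these references to an eavesdropper. Extending a static construction of Wang [3], they split each agent into a visible and a hidden sub-state. They proved that the visible signals are then consistent with any reference of a given agent. That guarantee is qualitative, because it places no bound or probability law on the split. It does not say how the split should be chosen, or whether decomposition is the best available mechanism.

Other schemes for dynamic consensus also establish non-identifiability [4–6], the recent ones by means of masks that neighbors arrange in secret. Quantitative guarantees are known for noise-adding algorithms in static consensus [7, 8], and for differentially private filtering within prescribed filter architectures [9]. The closest optimality theorem is that of Kairouz, Oh and Viswanath [10]: when each party holds one bit, randomized response is optimal among all interactive differentially private protocols. We know of no counterpart for time-varying references. These add a new difficulty, since the agents must estimate in real time while the eavesdropper can study the whole record.

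We solve this problem in mean square for the Gaussian model of Section 2. One functional $E^*(\ell)$ of the leak spectrum $\ell$ bounds the error of all protocols, and the algorithm of [1] approaches it with a designed split, a local output correction and high gain. For independent references we obtain three further results.

- In the Gauss–Markov case, we determine the whole trade-off among accuracy, position privacy and velocity privacy.
- For every rational spectrum, the accuracy is at most a constant times the velocity leak, and a Hankel norm gives the best constant.
- For efficiently samplable references, the bound persists for polynomial-time protocols and eavesdroppers unless infinitely-often key agreement exists.

Several tools are borrowed. That public discussion preserves conditional independence is classical [11, 12]. Conditioning on a common source is standard in the Gaussian CEO problem [13], and replacing a causal code by a filter plus noise is used in causal rate-distortion theory [14]. The geometric-mean law resembles the Poisson sensitivity integral [15]. The computational argument adapts the correlation dichotomy of [16] and uses Holenstein's amplification theorem [17].

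Section 2 sets up the model. Section 3 proves the lower bound, and Section 4 matches it. Section 5 treats positions and velocities, Section 6 treats robot formations, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Dynamic Average Consensus

Consider $n\ge2$ agents on a connected undirected graph with adjacency matrix $[a_{ij}]$. Agent $i$ has a scalar reference $r_i$ with derivative $f_i$. The algorithm of [1] is

$$
\begin{aligned}
\dot x_i^\alpha&=f_i^\alpha+u_i+\kappa(x_i^\beta-x_i^\alpha),\qquad u_i=\kappa\sum_j a_{ij}(x_j^\alpha-x_i^\alpha),\\
\dot x_i^\beta&=f_i^\beta+\kappa(x_i^\alpha-x_i^\beta).
\end{aligned}\tag{1}
$$

Only $x_i^\alpha$ is transmitted. Each agent privately chooses a *split*, subject to $f_i^\alpha+f_i^\beta=2f_i$ and $x_i^\alpha(0)+x_i^\beta(0)=2r_i(0)$.

We model the samples of the references as

$$r_j(k)=c(k)+d_j(k),\qquad k\in\mathbb Z,$$

where $c,d_1,\dots,d_n$ are independent, centered, stationary Gaussian sequences. The common part $c$ has a bounded spectral density $S_c$, possibly zero. The private parts $d_j$ have the same density $S$, which is bounded above and away from zero. These assumptions hold throughout.

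We write $z=e^{\mathrm i\omega}$, and $\int$ stands for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. Put $\sigma^2=\int S$. A filter $B=\sum_sB_sz^s$ acts by $(Bd)(k)=\sum_sB_sd(k-s)$. All filters have real coefficients. The Hardy space $\mathcal H_2$ consists of the square-summable filters with $B_s=0$ for $s<0$; see [18] for the standard facts used below. For random variables, $\langle X,Y\rangle=\mathbb E[XY]$ and $\|X\|^2=\mathbb E X^2$.

**Definition 1.** A *protocol* operates in slots $k=1,2,\dots$. Each agent has a private random seed. The seeds are independent of one another and of the references. At the start of slot $k$, agent $j$ learns $r_j(k)$. Finitely many messages are then sent, in a fixed order of senders, and each agent $i$ produces a square-integrable output $x_i(k)$. Every message or output is a measurable function of its author's seed, its author's samples so far, and the earlier messages.

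Messages may take values in any standard Borel space. Each agent may use all of them, so lower bounds for protocols hold on every graph. With $\bar r=\frac1n\sum_jr_j$, the tracking errors are

$$\varepsilon_i(k)=\|x_i(k)-\bar r(k)\|^2,\qquad \mathcal E=\limsup_{K\to\infty}\frac1{nK}\sum_{i=1}^n\sum_{k=1}^K\varepsilon_i(k).$$

### 2.2. Privacy Definition

Let $\mathcal F_k$ be the $\sigma$-field generated by the whole sequence $c$ and the messages of the first $k$ slots. The eavesdropper knows the protocol and $\mathcal F_\infty$. Giving it $c$ prevents the common part from serving as a shared secret. For a Laurent polynomial $B$, the variance it can explain in the feature $(Bd_j)(k)$ is

$$\Lambda_j(B,k)=\big\|\mathbb E[(Bd_j)(k)\mid\mathcal F_\infty]\big\|^2 .$$

The filters $B=1$ and $B=1-z$ correspond to the two signals protected in [1], position and velocity.

**Definition 2.** A *profile* is an even measurable function $\ell:[-\pi,\pi]\to[0,1]$. A protocol is *$\ell$-private* if $\Lambda_j(B,k)\le\int|B|^2\ell S$ for all $j,k,B$. A profile $\ell$ is a *leak spectrum* of the protocol if, along some sequence $K\to\infty$,

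$$\frac1{nK}\sum_{j=1}^n\sum_{k=1}^K\Lambda_j(B,k)\longrightarrow\int|B|^2\ell S\quad\text{for every }B.\tag{2}$$

Thus $\ell(\omega)$ is the fraction of the private power at frequency $\omega$ that can be recovered with hindsight.

Every protocol has a leak spectrum. To see this, put $\hat d_j(k)=\mathbb E[d_j(k)\mid\mathcal F_\infty]$. The averages of $\langle\hat d_j(k-s),\hat d_j(k-t)\rangle$ over $j$ and $k\le K$ are bounded by $\sigma^2$. Along a diagonal subsequence they converge, and the limits depend only on $|s-t|$. The limiting kernel is positive semidefinite and is dominated by the covariance kernel of $d_j$. By Herglotz's theorem it has a spectral density between $0$ and $S$.

## 3. A Lower Bound for All Protocols

For $G,H\in\mathcal H_2$ define

$$Q(G,H)=\int\Big[S_c\,|n-G-(n-1)H|^2+S\,|1-G|^2+(n-1)S\,(1-2\operatorname{Re}H)\Big],$$

$$E^*(\ell)=\frac1{n^2}\inf_{G,H\in\mathcal H_2}\Big\{Q(G,H)+(n-1)\int\frac{S|H|^2}{\ell}\Big\}.\tag{3}$$

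Here $0/0=0$, and $a/0=\infty$ for $a>0$. The function $Q$ is convex and continuous, and $E^*$ is nonincreasing in $\ell$. When $\ell=0$, only $H=0$ is admissible. Hence $E^*(0)$ is the error of the best causal filter applied to the agent's own reference.

**Theorem 1.** *The following statements hold for every protocol.*

1. *If the protocol is $\ell$-private, then $\varepsilon_i(k)\ge E^*(\ell)$ for all $i$ and $k$.*
2. *If $\ell$ is a leak spectrum of the protocol, then $\mathcal E\ge E^*(\ell)$.*
3. *If a leak spectrum satisfies $\int\log\ell=-\infty$, for instance by vanishing on an interval, then $\mathcal E\ge E^*(0)$.*

*Proof.* Let $U_j$ consist of $d_j$ and the seed of agent $j$, and let $U_{-j}=(U_l)_{l\ne j}$. Given $c$, these two objects are independent. Each message is a function of $c$, the earlier messages, and one of $U_j$ and $U_{-j}$. Adding such a variable to the conditioning preserves conditional independence. By induction, $U_j$ and $U_{-j}$ are independent given $\mathcal F_k$. Therefore, for every square-integrable function $h$ of $U_j$,

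$$h-\mathbb E[h\mid\mathcal F_k]\ \text{ is orthogonal to every square-integrable function of }(\mathcal F_k,U_{-j}).\tag{4}$$

Fix $i$ and $k$. Project $nx_i(k)$ onto the span of the samples $r_j(t)$ with $1\le j\le n$ and $1\le t\le k$. This gives

$$nx_i(k)=\sum_j(H_jr_j)(k)+\xi,$$

where the $H_j$ are polynomials of degree less than $k$. The remainder $\xi$ is orthogonal to every linear combination of values of $c,d_1,\dots,d_n$, including future values. Indeed, such a combination is an element of the span plus a centered Gaussian variable independent of those samples and of the seeds, while $\xi$ depends only on those samples and the seeds. Consequently

$$n^2\varepsilon_i(k)=\int S_c\Big|n-\sum_jH_j\Big|^2+\sum_j\int S|1-H_j|^2+\|\xi\|^2.\tag{5}$$

Put $G=H_i$ and $H=\frac1{n-1}\sum_{j\ne i}H_j$, and define

$$V=\xi+\sum_{j\ne i}(H_jd_j)(k)=nx_i(k)-(Gr_i)(k)-(n-1)(Hc)(k).$$

The first expression gives $\|V\|^2=\|\xi\|^2+\sum_{j\ne i}\int S|H_j|^2$. Thus (5) becomes

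$$n^2\varepsilon_i(k)=Q(G,H)+\|V\|^2.\tag{6}$$

The second expression shows that $V$ is a function of $(\mathcal F_k,U_i)$.

Now fix $B$. For $j\ne i$ let $h_j=(Bd_j)(k)$ and $g_j=\mathbb E[h_j\mid\mathcal F_k]$. For $l\ne j$, two applications of (4) give $\langle g_j,g_l\rangle=\langle h_j,g_l\rangle=\langle h_j,h_l\rangle=0$. Using (4) once more, and $\mathcal F_k\subseteq\mathcal F_\infty$, we have

$$\langle V,g_j\rangle=\langle V,h_j\rangle,\qquad\langle g_j,g_l\rangle=0,\qquad\|g_j\|^2\le\Lambda_j(B,k).\tag{7}$$

Moreover, $\langle V,h_j\rangle=\int S\operatorname{Re}(H_j\bar B)$. Expanding $\|V-\sum_{j\ne i}g_j\|^2\ge0$ and substituting in (6) yields

$$n^2\varepsilon_i(k)\ge Q(G,H)+2(n-1)\int S\operatorname{Re}(H\bar B)-\sum_{j\ne i}\Lambda_j(B,k).\tag{8}$$

The filters $G$ and $H$ do not depend on $B$. We also have

$$\sup_B\int S\big(2\operatorname{Re}(H\bar B)-\ell|B|^2\big)=\int\frac{S|H|^2}{\ell}.\tag{9}$$

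The inequality $\le$ holds pointwise. For the reverse, approximate $H/(\ell+\delta)$ in $L^2$ by Laurent polynomials, which may have rational coefficients. The supremum is then at least $\int S|H|^2/(\ell+\delta)$, and we let $\delta\downarrow0$. The first claim follows from (8) and (9).

For the second claim, assume $\mathcal E<\infty$. Average (8) over $i$ and $k\le K$, and let $G_K,H_K$ be the corresponding averages of $G,H$. By convexity, the averaged inequality holds with $Q(G_K,H_K)$ on the right. By (5) and $\inf S>0$, the filters $G_K,H_K$ are bounded in $\mathcal H_2$. Choose a subsequence of the sequence in (2) on which they converge weakly to some $G,H$. Since $Q$ is weakly lower semicontinuous,

$$n^2\mathcal E\ge Q(G,H)+(n-1)\int S\big(2\operatorname{Re}(H\bar B)-\ell|B|^2\big)$$

for every $B$. Now apply (9).

For the third claim, recall that $\log|H|$ is integrable for every nonzero $H\in\mathcal H_2$. If $\int\log\ell=-\infty$, Jensen's inequality gives $\int|H|^2/\ell=\infty$ for each such $H$. Only $H=0$ remains in (3), so $E^*(\ell)=E^*(0)$. ∎

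**Remark 1.** By (4) and martingale convergence, $\Lambda_j$ is unchanged if all the other agents hand their data to the eavesdropper. Definition 2 therefore covers honest-but-curious coalitions as well.

Conditional expectations can be hard to compute, so one might hope to evade Theorem 1 with hash functions or pseudorandom masks. To examine this, take $c=0$ and introduce a security parameter $\nu$, with $n$ and $S$ fixed. An algorithm is *efficient* if it runs in probabilistic time polynomial in $\nu$. An efficient protocol reads its samples rounded to $\nu$ binary places. It is *computationally $\ell$-private* if

$$\liminf_{\nu\to\infty}\|(Bd_j)(k)-g\|^2\ge\int|B|^2(1-\ell)S\tag{10}$$

for all $j,k,B$ and every efficient estimator $g$ that reads the messages of the first $k$ slots. We call the references *efficiently samplable* if each finite window of rounded samples can be generated efficiently, up to negligible statistical distance. Rational covariances suffice.

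**Theorem 2.** *Let $c=0$ and let the references be efficiently samplable. Suppose that an efficient, computationally $\ell$-private protocol satisfies $\liminf_{\nu\to\infty}\varepsilon_i(k)<E^*(\ell)$ for some $i$ and $k$. Then there is a key-agreement protocol that is correct and secure on an infinite set of values of $\nu$.*

*Proof.* The argument is given in Appendix A. ∎

**Remark 2.** Conversely, with ordinary key agreement the agents can encrypt all links and obtain vanishing error with $\ell=0$. Up to the gap between security for infinitely many $\nu$ and for all large $\nu$, the value $E^*(\ell)$ is thus the point at which key agreement becomes necessary. Key agreement has no black-box construction from one-way functions [19].

## 4. Optimal Privacy via State Decomposition

We first identify exactly what the visible states of (1) reveal. Define $y_i=r_i+\zeta_i$, where

$$\dot\zeta_i=-2\kappa\zeta_i+\tfrac12(f_i^\alpha-f_i^\beta),\qquad\zeta_i(0)=\tfrac12\big(x_i^\alpha(0)-x_i^\beta(0)\big).$$

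Let $\bar y$ be the average of the $y_i$. Let $\lambda>0$ be the second smallest Laplacian eigenvalue of the connected graph formed by the $2n$ sub-states.

**Theorem 3.** *For locally integrable inputs in (1), the vector signals $x^\alpha$ and $y$ on $[0,t]$ determine each other. In particular,*

$$y_i(t)=x_i^\alpha(t)-\frac12\int_0^t\big(1+e^{-2\kappa(t-s)}\big)u_i(s)\,ds.\tag{11}$$

*Agent $i$ can make $y_i$ equal to any locally absolutely continuous signal by its choice of split. If $y(0)=0$, then*

$$|x_i^\alpha(t)-\bar y(t)|\le\sqrt2\int_0^te^{-\kappa\lambda(t-s)}|\dot y(s)|\,ds,\tag{12}$$

*where $|\dot y|$ is the Euclidean norm.*

*Proof.* The half-sum of $x_i^\alpha$ and $x_i^\beta$ equals $r_i(t)+\frac12\int_0^tu_i(s)\,ds$. Their half-difference equals $\zeta_i(t)+\frac12\int_0^te^{-2\kappa(t-s)}u_i(s)\,ds$. Adding the two gives (11).

Conversely, substitution shows that the pair $(x_i^\alpha,\,x_i^\beta+2\zeta_i)$ solves (1) with both inputs equal to $\dot y_i$ and both initial values equal to $y_i(0)$. Hence $y$ determines $x^\alpha$. The mean of these $2n$ states is $\bar y$, and variation of constants for their disagreement vector gives (12).

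Finally, a prescribed $\zeta_i=y_i-r_i$ is produced by the inputs $f_i\pm(\dot\zeta_i+2\kappa\zeta_i)$ and the initial values $r_i(0)\pm\zeta_i(0)$. ∎

**Remark 3.** If $|f_i^\alpha-f_i^\beta|\le2F$, the attack (11) recovers $r_i$ with ultimate error at most $F/(2\kappa)$. This is compatible with the privacy theorem of [1], in which the eavesdropper knows no such bound.

To apply (1) to sampled references, identify slot $k$ with the interval $(k-1,k]$. Both continuous-time signals $r_j$ and $y_j$ start from zero. During slot $k$ they move linearly to the sample $r_j(k)$ and to a value $y_j(k)$ chosen by agent $j$. By Theorem 3, the scheme is equivalent to a protocol whose messages are the numbers $y_j(k)$.

Let $\ell$ be a profile with $1/\ell$ integrable, and let $G,H$ be polynomials of degree at most $N$. Agent $j$ privately draws a centered stationary Gaussian sequence $\eta_j$ with spectral density $S|H|^2(1-\ell)/\ell$. For $k\le N$ set $y_j(k)=x_j(k)=0$. For $k>N$ set

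$$y_j(k)=(Hr_j)(k)+\eta_j(k),\qquad x_j(k)=x_j^\alpha(k)+\frac{(Gr_j)(k)-y_j(k)}n.\tag{13}$$

**Theorem 4.** *Let $1/\ell$ be integrable and let $\delta>0$. There are polynomials $G,H$ such that, on every connected graph and for all sufficiently large $\kappa$, the scheme (1), (13) is $\ell$-private and satisfies $\varepsilon_i(k)\le E^*(\ell)+\delta$ for all $i$ and all $k>N$.*

*Proof.* We first show that polynomials suffice in (3). Since $1/\ell$ is integrable, there is an outer function $\psi$ with $|\psi|^2=\ell$, and $1/\psi$ is an outer function in $\mathcal H_2$. If $H\in\mathcal H_2$ has finite cost, then $H/\psi$ lies in the Hardy space $\mathcal H_1$ and in $L^2$, and hence in $\mathcal H_2$. By Beurling's theorem, polynomials $H_m$ exist with $\int|H_m-H|^2/\ell\to0$. As $\ell\le1$, they converge in $L^2$ too. Approximating $G$ in $L^2$, we obtain polynomials whose value in (3) is at most $E^*(\ell)+\delta/2$.

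For privacy, note that $\mathcal F_\infty$ is contained in the $\sigma$-field generated by $c$ and the two-sided sequences $Hd_l+\eta_l$. By independence, $\Lambda_j(B,k)$ is at most the variance of the two-sided Wiener estimate of $(Bd_j)(k)$ from $Hd_j+\eta_j$. If $H=0$, this variance is zero. Otherwise the observed spectrum is $S|H|^2/\ell$, and the variance equals

$$\int|B|^2\,\frac{S^2|H|^2}{S|H|^2/\ell}=\int|B|^2\ell S .$$

For accuracy, first replace $x_i^\alpha(k)$ by $\bar y(k)$ in (13). Then

$$n(x_i-\bar r)=(G-1)r_i+\sum_{j\ne i}\big((H-1)r_j+\eta_j\big),$$

and the variance of this expression is $Q(G,H)+(n-1)\int S|H|^2/\ell$. The second moments of $\dot y(s)$ are bounded uniformly in $s$ and $\kappa$. By (12) and Minkowski's inequality, $\|x_i^\alpha(k)-\bar y(k)\|=O(1/\kappa)$ uniformly in $k$. A sufficiently large $\kappa$ completes the proof. ∎

**Remark 4.** Take any protocol, with leak spectrum $\ell$ and error $\mathcal E$, and any $\delta\in(0,1)$. Theorems 1 and 4 give a state decomposition that is $\max\{\ell,\delta\}$-private and has error at most $\mathcal E+\delta$. Further hidden states, privately chosen weights, nonlinear couplings and interaction therefore cannot improve the trade-off within Definition 1.

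## 5. Privacy of Positions and Velocities

In this section $c=0$. Then $G=1$ is optimal in (3), and $E^*(0)=(n-1)\sigma^2/n^2$. Define the *accuracy* of a protocol as $A=1-\mathcal E/E^*(0)$, the fraction of the error that communication removes. The value corresponding to (3) is

$$A^*(\ell)=\frac1{\sigma^2}\sup_{H\in\mathcal H_2}\int S\Big(2\operatorname{Re}H-\frac{|H|^2}\ell\Big).\tag{14}$$

Put $\sigma_f^2=\int S|1-z|^2$. The *position leak* $\theta_r$ is the upper limit of the left side of (2) for $B=1$, divided by $\sigma^2$. The *velocity leak* $\theta_f$ is the upper limit for $B=1-z$, divided by $\sigma_f^2$. Every leak spectrum satisfies

$$\int S\ell\le\sigma^2\theta_r,\qquad\int S|1-z|^2\ell\le\sigma_f^2\theta_f.\tag{15}$$

**Theorem 5.** *Let $c=0$ and let the references be Gauss–Markov, so that $S=\sigma^2P$ with $P=(1-\rho^2)/|1-\rho z|^2$ and $-1<\rho<1$.*

1. *For every profile,*
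$$A^*(\ell)=\exp\int P\log\ell.\tag{16}$$
2. *Given $\vartheta_r,\vartheta_f\in(0,1]$, the supremum of $A$ over all protocols with $\theta_r\le\vartheta_r$ and $\theta_f\le\vartheta_f$ is $A^*(\ell_\mu)$, where*
$$\ell_\mu(\omega)=\frac1{\max\{1,\ \mu_r+4\mu_f\sin^2(\omega/2)\}}.$$
*The numbers $\mu_r,\mu_f\ge0$ are chosen so that $\int P\ell_\mu\le\vartheta_r$ and $\int P|1-z|^2\ell_\mu\le2(1-\rho)\vartheta_f$, with equality whenever the corresponding number is positive. Such a choice exists, and state decomposition approaches the supremum.*

*Proof.* Write $m$ for the right side of (16). If $m=0$, only $H=0$ has finite cost, as in Theorem 1. Suppose $m>0$. Since $P$ is the Poisson kernel at $\rho$, we have $\int PH=H(\rho)$ and $\int P\log|H|\ge\log|H(\rho)|$. Jensen's inequality gives

$$\int\frac{P|H|^2}\ell\ge\exp\int P\log\frac{|H|^2}\ell\ge\frac{H(\rho)^2}m .$$

Hence $A^*(\ell)\le\sup_h(2h-h^2/m)=m$. The outer function $\psi$ with $|\psi|^2=\ell$ satisfies $\psi(\rho)^2=m$, so $H=\psi(\rho)\psi$ attains this bound.

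For the second claim, note that $\sigma_f^2=2(1-\rho)\sigma^2$. For $t\ge0$ let $\varphi(t)=\max_{0<s\le1}(\log s-ts)$. The maximizer is $1/\max\{1,t\}$, and $\varphi$ has the continuous derivative $-1/\max\{1,t\}$. Consider

$$D(\mu)=\int P\,\varphi\big(\mu_r+\mu_f|1-z|^2\big)+\mu_r\vartheta_r+2(1-\rho)\mu_f\vartheta_f .$$

By (15), (16) and Theorem 1, every protocol meeting the two budgets has $A\le e^{D(\mu)}$ for all $\mu\ge0$.

Inserting a constant $s<\min\{\vartheta_r,\vartheta_f\}$ in the definition of $\varphi$ shows that $D(\mu)\to\infty$ as $|\mu|\to\infty$. Thus $D$ has a minimizer on the quadrant. Its first-order conditions are exactly the stated conditions on $\mu$, and they imply $D(\mu)=\int P\log\ell_\mu$. Finally, $1/\ell_\mu$ is bounded, so Theorem 4 applies. ∎

**Remark 5.** The eavesdropper recovers the arithmetic mean $\int P\ell$ of the leak spectrum, while the agents gain at most its geometric mean. For example, reduce the leak to $10^{-6}$ on a band carrying one tenth of the power, and reveal everything else. The position leak is about $0.9$, yet the accuracy cannot exceed $10^{-0.6}\approx0.25$.

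Now let $S$ be any rational density satisfying our assumptions. Write $S=|\phi|^2$, where $\phi=\sum_{s\ge0}\phi_sz^s$ is real rational with no zeros or poles in the closed unit disk. Define

$$\frac1{(1-z)\phi(z)}=\sum_{s\ge0}\chi_sz^s,\qquad\gamma_t=\sum_{s\ge0}\chi_s\phi_{s+t},\qquad\Gamma=[\gamma_{s+t}]_{s,t\ge0}.$$

The $\chi_s$ are bounded and the $\phi_s$ decay exponentially. Hence the Hankel matrix $\Gamma$ has finite operator norm $\|\Gamma\|$.

**Theorem 6.** *If $c=0$ and $S$ is rational, every protocol satisfies*

$$A\le\frac{\sigma_f^2}{\sigma^2}\,\|\Gamma\|^2\,\theta_f .$$

*The constant cannot be reduced, even for state decomposition. In the Gauss–Markov case it equals $2/(1-\rho)$.*

*Proof.* Consider the functional $\Psi(F)=\sum_t\gamma_tF_t$ on $\mathcal H_1$. Its norm is $\|\Gamma\|$, because every complex $\mathcal H_1$ function of norm one is a product of two $\mathcal H_2$ functions of norm one [18, 20]. Since the $\gamma_t$ are real, restricting to real coefficients does not change the norm.

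For $F=(1-z)\phi^2H$, an absolutely convergent rearrangement gives

$$\Psi(F)=\sum_u\phi_u(\phi H)_u=\int SH .$$

By the Cauchy–Schwarz inequality, every $H$ of finite cost satisfies

$$\int SH\le\|\Gamma\|\int S|1-z||H|\le\|\Gamma\|\Big(\int\frac{S|H|^2}\ell\Big)^{1/2}\Big(\int S|1-z|^2\ell\Big)^{1/2}.$$

Substitution in (14) gives $\sigma^2A^*(\ell)\le\|\Gamma\|^2\int S|1-z|^2\ell$. Theorem 1 and (15) now give the bound.

For sharpness, observe that $(1-z)\phi^2$ is outer, so its polynomial multiples are dense in $\mathcal H_1$. Choose a polynomial $H$ with $\int S|1-z||H|=1$ and with $\int SH$ arbitrarily close to $\|\Gamma\|$. For $\delta>0$ take

$$\ell=t\,\frac{|H|+\delta}{|1-z|+\delta},$$

where $t>0$ is small enough that $\ell\le1$. Optimizing (14) over scalar multiples of $H$ gives

$$\frac{\sigma^2A^*(\ell)}{\int S|1-z|^2\ell}\ge\frac{(\int SH)^2}{\int S|H|(|1-z|+\delta)\cdot\int S|1-z|(|H|+\delta)} .$$

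The denominator on the right tends to one as $\delta\to0$. Each $1/\ell$ is bounded, so Theorem 4 applies.

In the Gauss–Markov case, $\gamma_t=(1+\rho)\rho^t$. Then $\Gamma$ has rank one and norm $1/(1-\rho)$. ∎

**Remark 6.** The linear law is a consequence of causality. An agent that knew its future could publish only the frequencies $|\omega|\le\omega_0$. For small $\omega_0$, this would give accuracy of order $\omega_0$ at a velocity leak of order $\omega_0^3$.

## 6. Application to Formation Control

In the case study of [1], robot $i$ observes one moving target and must keep a prescribed offset from the center of all targets. Consider one coordinate. Here $c$ describes the motion of the group, and $d_i$ describes the individual maneuver of target $i$.

If the robots learn about one another only through messages, a robot's position minus its offset is an output in the sense of Definition 1. Theorem 1 then bounds the formation error under any controller. Theorem 4 approaches that bound in the estimation layer.

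Let

$$W(q)=\inf_{F\in\mathcal H_2}\int\Big(S_c|1-F|^2+\frac{S|F|^2}q\Big).$$

For integer $q$, this is the causal Wiener error in estimating $c$ from $q$ unprotected references.

**Theorem 7.** *For a constant profile $\ell\in[0,1]$, put $q=1+(n-1)\ell$. Then*

$$E^*(\ell)=\frac{n-q}{n^2}\,\sigma^2+\Big(\frac{n-q}n\Big)^2W(q).$$

*If $S$ and $S_c$ are fixed with $\int S_c>0$, and the $\ell_n$ are constants, then $E^*(\ell_n)\to0$ as $n\to\infty$ if and only if $n\ell_n\to\infty$.*

*Proof.* Write $G=1+g$ and $H=\ell+h$, and put $p=g+(n-1)h$. The expression in braces in (3) becomes

$$(n-q)\sigma^2+\int S_c|n-q-p|^2+\int S\Big(|g|^2+\frac{(n-1)|h|^2}\ell\Big).$$

By the Cauchy–Schwarz inequality, the last bracket is at least $|p|^2/q$. Equality holds for the causal filters $g=p/q$ and $h=\ell p/q$. Taking $p=(n-q)F$ gives the formula. The second statement follows from

$$0<\int\frac{S_cS}{S+qS_c}\le W(q)\le\frac{\sigma^2}q,$$

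where the lower bound comes from pointwise minimization and the upper bound from $F=1$. ∎

**Remark 7.** For estimating the group motion, a private team of $n$ robots is worth exactly $1+(n-1)\ell$ unprotected ones. A large team can therefore estimate the center with vanishing error while leaking a vanishing fraction of each maneuver. By Theorem 1, it loses the entire benefit of communication if it hides even one band perfectly.

## 7. Conclusion

For stationary Gaussian references and agents without shared secrets, we determined the mean-square trade-off between tracking and privacy over all protocols. State decomposition approaches the optimum with a designed split, a local output correction and high gain. For independent, efficiently samplable references, improving on the bound against efficient eavesdroppers requires infinitely-often key agreement. Non-Gaussian references, a fixed consensus gain, and an eavesdropper who does not know the common motion are not covered.

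## Appendix A. Proof of Theorem 2

We use Holenstein's amplification theorem [17], in the form for infinite sets of security parameters used in [16].

**Amplification theorem.** *For every $\tau>0$ there is $\eta>0$ with the following property. Suppose that an efficient two-party protocol outputs signs $X,Y\in\{-1,1\}$ with $\mathbb E[XY]\ge\tau$ for all large $\nu$ in an infinite set $I$. Suppose also that every sign $s$ computed efficiently from the transcript satisfies $\mathbb E[Xs]\le\eta$ for all large $\nu\in I$. Then a key-agreement protocol exists that is correct and secure on $I$.*

Assume that no key agreement exists on any infinite set. Fix $i$ and $k$ as in Theorem 2, and let $T$ denote the messages of the first $k$ slots. We first prove a substitute for (4).

**Claim.** *Let $I$ be infinite, let $M\ge1$ be an integer, and let $C,\delta>0$. Let $\tilde h\in[-M,M]$ be computed efficiently from finitely many rounded samples of agent $j$. There are an efficient estimator $g=g(T)\in[-M,M]$ and an infinite set $I'\subseteq I$ such that*

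$$\limsup_{\nu\in I'}|\langle\tilde h-g,v\rangle|\le\delta$$

*whenever $\|v\|\le C$ on $I'$ and $v$ is computed efficiently from $T$, the value of $g$, and the seeds and finitely many rounded samples of the other agents.*

*Proof of the claim.* Choose an integer $M'\ge4MC^2/\delta$ and put $\tau=\delta/(5MM')$. Let $\eta$ be a rational number supplied by the amplification theorem. Define

$$m=\inf_g\ \liminf_{\nu\in I}\|\tilde h-g\|^2,$$

where $g$ ranges over efficient estimators based on $T$. Choose $g$ and an infinite $I'\subseteq I$ such that $e=\tilde h-g$ satisfies $\|e\|^2\le m+\eta^2$ on $I'$. Clipping $g$ to $[-M,M]$ preserves this inequality.

For any efficient sign $s=s(T,g)$, the estimator $g+\eta s$ is also efficient. Its squared error is $\|e\|^2-2\eta\langle e,s\rangle+\eta^2$. The definition of $m$ therefore gives

$$\limsup_{\nu\in I'}\langle e,s\rangle\le\eta.\tag{17}$$

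Suppose that some $v$ violates the claim. After changing its sign if necessary, $\langle e,v\rangle>\delta$ on an infinite subset $I''$ of $I'$. Let $\tilde v$ be $v$ clipped to $[-M',M']$. Since $|e|\le2M$ and $\mathbb E|v-\tilde v|\le C^2/M'$, we have $\langle e,\tilde v\rangle\ge\delta/2$ on $I''$.

Let Alice simulate agent $j$ and let Bob simulate the other agents, each generating the required samples. They run the first $k$ slots in public. Alice then computes and announces $g$. With independent coins, Alice outputs a sign $X$ of conditional mean $e/(2M)$, and Bob outputs a sign $Y$ of conditional mean $\tilde v/M'$. For large $\nu\in I''$,

$$\mathbb E[XY]\ge\frac{\delta}{4MM'}-o(1)\ge\tau.$$

By (17), every efficient eavesdropper has $\mathbb E[Xs]\le\eta/(2M)+o(1)\le\eta$ there. The amplification theorem yields key agreement, a contradiction. ∎

Choose an infinite set $I$ on which $\varepsilon_i(k)$ converges to some $\varepsilon<E^*(\ell)$. Identities (5) and (6) hold for each $\nu$. By (5), the polynomials $H_j$ have bounded coefficients, and their degrees are less than $k$. Shrinking $I$, we may assume that $G\to G_\infty$ and $H\to H_\infty$.

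Fix a Laurent polynomial $B$ with rational coefficients and a number $\delta\in(0,1)$. For $j\ne i$, let $\tilde h_j$ be $h_j=(Bd_j)(k)$ computed from rounded samples and clipped to $[-M,M]$. Choose $M$ so that $\|h_j-\tilde h_j\|\le\delta$ for large $\nu$. Choose $C$ larger than $M$, $\sigma+1$ and $\sup_{\nu\in I}\|x_i(k)\|$.

Apply the claim to each $j\ne i$ in turn, shrinking the infinite set each time. This produces estimators $g_j$, run with independent coins, and residuals $e_j=\tilde h_j-g_j$. The following estimates hold for large $\nu$ in the final set, with implied constants independent of $\delta$ and $M$.

First, $V=nx_i(k)-(Gr_i)(k)$ is a combination of $x_i(k),r_i(1),\dots,r_i(k)$ with bounded coefficients. The claim applies to each of these variables, up to a vanishing rounding error. Since $\|V\|$ is bounded,

$$\langle V,g_j\rangle=\langle V,h_j\rangle+O(\delta).$$

Second, for distinct $j,l\ne i$,

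$$\langle g_j,g_l\rangle=\langle\tilde h_j,\tilde h_l\rangle-\langle\tilde h_j,e_l\rangle-\langle e_j,g_l\rangle=O(\delta).$$

Third, (10) gives $\|e_j\|\ge\big(\int|B|^2(1-\ell)S\big)^{1/2}-2\delta$. Hence

$$\|g_j\|^2=\|\tilde h_j\|^2-\|e_j\|^2-2\langle e_j,g_j\rangle\le\int|B|^2\ell S+O(\delta).$$

These estimates replace (7). Expanding $\|V-\sum_{j\ne i}g_j\|^2\ge0$, using (6) and passing to the limit gives

$$n^2\varepsilon\ge Q(G_\infty,H_\infty)+(n-1)\int S\big(2\operatorname{Re}(H_\infty\bar B)-\ell|B|^2\big)-O(\delta).$$

The quantities $\varepsilon$, $G_\infty$ and $H_\infty$ were fixed before $B$ and $\delta$. Letting $\delta\to0$ and applying (9) yields $\varepsilon\ge E^*(\ell)$, a contradiction. ∎

## References

[1] K. Zhang, Z. Li, Y. Wang, A. Louati, J. Chen. Privacy-preserving dynamic average consensus via state decomposition: Case study on multi-robot formation control. arXiv:2008.03182.

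[2] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, S. Martínez. Tutorial on dynamic average consensus: The problem, its applications, and the algorithms. *IEEE Control Systems Magazine*, 2019.

[3] Y. Wang. Privacy-preserving average consensus via state decomposition. *IEEE Trans. Automatic Control*, 2019.

[4] S. S. Kia, J. Cortés, S. Martínez. Dynamic average consensus under limited control authority and privacy requirements. *Int. J. Robust and Nonlinear Control*, 2015.

[5] M. Maithripala, Z. Lin. Privacy-preserving dynamic average consensus by masking reference signals. arXiv:2602.05803.

[6] M. Maithripala, C. Qiu, Z. Lin. Dynamic average consensus with privacy guarantees and its application to battery energy storage systems. arXiv:2603.09904.

[7] Y. Mo, R. M. Murray. Privacy preserving average consensus. *IEEE Trans. Automatic Control*, 2017.

[8] E. Nozari, P. Tallapragada, J. Cortés. Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. *Automatica*, 2017.

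[9] J. Le Ny, G. J. Pappas. Differentially private filtering. *IEEE Trans. Automatic Control*, 2014.

[10] P. Kairouz, S. Oh, P. Viswanath. Secure multi-party differential privacy. *NeurIPS*, 2015.

[11] B. Chor, E. Kushilevitz. A zero-one law for Boolean privacy. *SIAM J. Discrete Mathematics*, 1991.

[12] U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Information Theory*, 1993.

[13] Y. Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Trans. Information Theory*, 1998.

[14] M. S. Derpich, J. Østergaard. Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources. *IEEE Trans. Information Theory*, 2012.

[15] J. S. Freudenberg, D. P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Automatic Control*, 1985.

[16] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. *FOCS*, 2018.

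[17] T. Holenstein. *Strengthening Key Agreement Using Hard-Core Sets*. PhD thesis, ETH Zürich, 2006.

[18] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[19] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. *STOC*, 1989.

[20] Z. Nehari. On bounded bilinear forms. *Annals of Mathematics*, 1957.
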